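# Secrecy Exponents near Capacity for Wiretap Channels of Type II

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the type II wiretap channel (WTC II), every rate $R$ below the capacity $C$ is achievable with a semantic-security leakage of $e^{-n\gamma}$ for some $\gamma>0$. We ask how large $\gamma$ can be. For every discrete memoryless main channel and every read fraction in $(0,1)$ with $C>0$, the best exponent is shown to be $O(C-R)$ as $R\uparrow C$. In particular, perfect secrecy always costs rate. Suppose further that a uniform input without channel prefixing is optimal at some larger read fraction, as it is for noiseless and erasure channels. Then the best exponent over all codes is $(1+o(1))(C-R)$. If the intercepted symbols must also look uniform, it is exactly $C-R$ on an interval below capacity.

The main tool is a converse to soft covering on subsets of coordinates, which is tight up to a constant factor. For balanced partition codes on a noiseless main channel, it shows that a leakage $\delta\geq e^{-cn}$ costs $\log(1/\delta)+O(1)$ nats of message. The same expression is the optimal entropy loss of extractors for bit-fixing sources, when a constant fraction of the bits is fixed and the error is $\delta\geq e^{-cn}$. This is half the loss given by the usual probabilistic argument.

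## I. Introduction

A capacity theorem says that leakage can be made to vanish. An application must fix a security level, and it needs to know how much rate that level costs. This paper studies the cost for the wiretap channel of type II (WTC II), where the eavesdropper reads $\mu=\lfloor\alpha n\rfloor$ of the $n$ transmitted symbols, at positions it chooses.

Ozarow and Wyner [1] introduced the model and solved it for a noiseless main channel. Nafea and Yener [2] gave bounds for noisy main channels. Goldfeld, Cuff and Permuter [3] then found the capacity $C$, under the semantic-security (SS) criterion of [4]. Their definition asks for leakage at most $e^{-n\gamma}$ with some $\gamma>0$. For a noiseless main channel, their soft-covering lemma provides any $\gamma<(C-R)/2$. Their converse puts no upper limit on $\gamma$.

For memoryless eavesdroppers, achievable exponents are given in [5], the exact exponents of random ensembles in [6], and finite-length converses in [7]. Such an eavesdropper occasionally enjoys an unusually good channel, and this forces leakage. The WTC II has no such event, since no more than $\mu$ symbols are ever read. Indeed, when the alphabet grows with $n$, MDS codes attain the noiseless capacity with no leakage at all. A converse must therefore use the fact that the alphabet is fixed.

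The closest earlier converses concern exact or pointwise uniformity. Perfectly secure linear schemes are governed by the weights of linear codes [8], and exactly $\mu$-wise independent distributions obey related entropy bounds [9]. Binary sample spaces whose $\mu$-symbol marginals are uniform up to a pointwise factor $1\pm\delta$ need about $2^\mu/\delta^2$ points, in suitable parameter ranges [10], [11]. For statistical distance, the lower bound in [11] lacks the factor $2^\mu$. We know of no earlier bound that identifies the price of a small positive leakage on the WTC II.

Our main tool is a reverse soft-covering lemma. Consider a distribution on $q$-ary strings whose entropy exceeds $\mu\log q$ by at most $g$, where $g$ is at most a small multiple of $n$. The lemma says that some $\mu$-symbol marginal has divergence $\Omega(e^{-g})$ from uniform. Random codebooks attain this order.

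As a first application, we determine the best message length of partition codes for a noiseless main channel, up to an additive constant. Such codes are closely related to extractors for bit-fixing sources [12]. From $k$ free bits, a random function is known to extract $k-2\log_2(1/\delta)-O(1)$ bits with error $\delta$ [13]. For seeded extraction from general sources this loss is necessary [14]. We show that the optimum for bit-fixing sources is $k-\log_2(1/\delta)\pm O(1)$, provided that $k/n$ is fixed in $(0,1)$ and $\delta\geq e^{-cn}$.

We then treat noisy main channels and arbitrary stochastic encoders. Whenever $C>0$, the exponent vanishes at least linearly at capacity. For a class of main channels that includes erasure channels, the slope is exactly one.

Section II fixes notation, and Section III proves the reverse soft-covering lemma. Sections IV and V treat noiseless and noisy main channels, respectively. Section VI summarizes the results and lists what remains open.

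## II. Notations and Preliminaries

Logarithms are natural unless a base is shown. The input alphabet $\mathcal X$ has $q\geq2$ letters. We write $\mathsf U$ for the uniform PMF on the set at hand. For $\mathcal S\subseteq[1:n]$, the substring of $\mathbf x$ on $\mathcal S$ is $\mathbf x^{\mathcal S}$, and the corresponding marginal of a PMF $P$ is $P^{\mathcal S}$. The symbol $\mathcal S_t$ denotes a uniformly random set of $t$ coordinates, independent of the message and the input.

Besides the relative entropy $D$ and the $\chi^2$-divergence, we use
$$\Delta(P)=\sum_x\frac{(P(x)-\mathsf U(x))^2}{P(x)+\mathsf U(x)}.$$
This $f$-divergence does not increase under marginalization. It satisfies
$$\Delta(P)\leq\|P-\mathsf U\|_1,\qquad \Delta(P)\leq2\sum_x\Big(\sqrt{P(x)}-\sqrt{\mathsf U(x)}\Big)^2\leq2D(P\|\mathsf U).\tag{1}$$

Identify $\mathcal X$ with $\mathbb Z_q$. For a real function $P$ on $\mathcal X^N$, let $\hat P(\xi)=\sum_{\mathbf x}P(\mathbf x)e^{2\pi i\xi\cdot\mathbf x/q}$. Let $\kappa_w(\mathbf x)$ be the average of $e^{2\pi i\xi\cdot\mathbf x/q}$ over all $\xi$ of Hamming weight $w$. This is a normalized Krawtchouk polynomial, with $\kappa_w(\mathbf 0)=1$. It defines the positive semidefinite form
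$$\langle P,P'\rangle_w=\sum_{\mathbf x,\mathbf x'}P(\mathbf x)P'(\mathbf x')\kappa_w(\mathbf x-\mathbf x')=\operatorname*{avg}_{\mathrm{wt}(\xi)=w}\hat P(\xi)\overline{\hat P'(\xi)}.$$

## III. The Reverse Soft-Covering Lemma

The direct proof in [3] makes every set of $\mu$ transmitted symbols look i.i.d. under every message. For uniform symbols, a concentration bound of Agrawal [15] gives the following version of that step. The short derivation is in Appendix A.

**Lemma 1 (Soft Covering on Subsets).** *Let $P$ be the empirical PMF of $L$ words drawn uniformly from $\mathcal X^n$, with or without replacement. For every $\mathcal S$ of size $\mu$,*
$$\mathbb P\Big(D(P^{\mathcal S}\|\mathsf U)>2q^\mu/L\Big)\leq(2/e)^{q^\mu}.$$

Thus $q^\mu e^g$ words give divergence at most $2e^{-g}$ on all subsets at once. The next lemma shows that no distribution does much better when $g/n$ is small.

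**Lemma 2 (Reverse Soft-Covering Lemma).** *Fix $q\geq2$ and $a\in(0,\frac12)$. There are $c_1,c_2>0$ such that the following hold for all large $n$, whenever $an\leq\mu\leq(1-a)n$ and $0\leq g\leq c_1n$.*

1. *If $M$ is discrete, $\mathbf X\in\mathcal X^n$ and $H(\mathbf X|M)\leq\mu\log q+g$, then*
$$\mathbb E_{M,\mathcal S_\mu}D\big(P_{\mathbf X|M}^{\mathcal S_\mu}\big\|\mathsf U\big)\geq c_2e^{-g}.\tag{2}$$
2. *If a PMF $P$ on $\mathcal X^n$ has at most $q^\mu e^g$ points in its support, then*
$$\mathbb E\big\|P^{\mathcal S_\mu}-\mathsf U\big\|_1\geq c_2e^{-g}.\tag{3}$$

**Remark 1.** Some restriction on $g$ is necessary. For $q=2$ and $\alpha<\frac12$, the Gilbert–Varshamov bound gives linear codes with rate bounded away from one and with exactly uniform marginals on all sets of size $\lfloor\alpha n\rfloor$.

Secrecy requires only that the marginals under different messages agree with one another. They need not be uniform. The next lemma covers this case, with an extra term $w\log q$ in the exponent.

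**Lemma 3 (Arbitrary Marginals).** *Let $\mathbf X\in\mathcal X^n$ and $I(M;\mathbf X)\geq(n-\mu)\log q-g$, where $g\geq0$. Let $w\in[2:\mu]$ be even and set $\Gamma=g+w\log q+3$. If*
$$\frac w2\log\frac{n-\mu}{81w}\geq4\Gamma,\tag{4}$$
*then $I(M;\mathbf X^{\mathcal S_\mu}|\mathcal S_\mu)\geq e^{-\Gamma}/(16\Gamma)$.*

Both proofs condition on most of the observed symbols, as in [10], [11]. They then apply a positivity argument of the kind due to Delsarte [16] and Welch [17]. That argument uses the following estimate, proven in Appendix B.

**Lemma 4.** *If $w$ is even and $2\leq w\leq N/81$, then $\kappa_w\geq-(81w/N)^{w/2}$ on $\mathcal X^N$.*

Positivity bounds the $\chi^2$-divergence from below. This is not enough, because rare heavy atoms can make $\chi^2$ much larger than $D$. The next lemma excludes that possibility. A heavy atom on $\mathcal S$ is visible on every slightly smaller subset of $\mathcal S$, and smaller subsets are much easier for a random set to contain.

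**Lemma 5.** *Let $P$ be a PMF on $\mathcal X^N$, let $s\in[1:N]$, and put $\bar\Delta=\mathbb E\Delta(P^{\mathcal S_s})$. If $\bar\Delta\leq\frac16(2q^2)^{-s}$, then*
$$\mathbb E\chi^2(P^{\mathcal S_s}\|\mathsf U)\leq26q\bar\Delta.$$

*Proof:* For any $\mathcal S$, let $f_{\mathcal S}=q^{|\mathcal S|}P^{\mathcal S}$. Let $\pi_h(\mathcal S)$ be the $P^{\mathcal S}$-probability of $\{f_{\mathcal S}\geq2q^h\}$. Splitting $\mathbb E_{\mathsf U}(f_{\mathcal S}-1)^2$ according to the size of $f_{\mathcal S}$ gives, for $|\mathcal S|=s$,
$$\chi^2(P^{\mathcal S}\|\mathsf U)\leq3\Delta(P^{\mathcal S})+\sum_{h=0}^{s-1}2q^{h+1}\pi_h(\mathcal S).\tag{5}$$

Fix $h$. Since $(f-1)^2/(f+1)\geq f/6$ for $f\geq2$, we have $\mathbb E\pi_0(\mathcal S_{s-h})\leq6\bar\Delta$. Put $p_t=\mathbb P(\pi_0(\mathcal S_{s-h})>t)$. A nonzero value of $\pi_0(\mathcal S_{s-h})$ is at least $q^{-s}$, so
$$p_t\leq p_0\leq6q^s\bar\Delta\leq(2q)^{-s},\qquad t\geq0.$$

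If $\mathcal S'\subseteq\mathcal S$ has $s-h$ elements, then $f_{\mathcal S'}\geq q^{-h}f_{\mathcal S}$ pointwise. Hence $\pi_0(\mathcal S')\geq\pi_h(\mathcal S)$ for every such $\mathcal S'$.

We now use the Bollobás–Thomason form of the Kruskal–Katona theorem [18]. It states that if a family of $r$-sets has density $p$, then the $s$-sets all of whose $r$-subsets belong to the family have density at most $p^{s/r}$. Therefore
$$\mathbb P(\pi_h(\mathcal S_s)>t)\leq p_t^{s/(s-h)}\leq p_t\,p_0^{h/s}\leq p_t(2q)^{-h}.$$
Integration over $t$ gives $\mathbb E\pi_h(\mathcal S_s)\leq6\bar\Delta(2q)^{-h}$. The expectation of (5) is thus at most $(3+24q)\bar\Delta\leq26q\bar\Delta$. ∎

*Proof of Lemma 2:* We first bound $\bar\Delta$ for an arbitrary PMF $P$ on $\mathcal X^N$. Let $s$ be even with $12\leq s\leq N/81$, and put $\tau=(81s/N)^{s/8}$. By Lemma 4,
$$\langle P,P\rangle_w\geq\sum_{\mathbf x}P(\mathbf x)^2-\tau\qquad\text{for all even }w\in[s/4,s].$$
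Parseval's identity gives
$$\mathbb E\chi^2(P^{\mathcal S_s}\|\mathsf U)=\sum_{w=1}^s\binom sw(q-1)^w\langle P,P\rangle_w,$$
and every term is nonnegative.

A $\mathrm{Bin}(s,1-1/q)$ variable is even with probability at least $\frac12$. It is below $s/4$ with probability at most $e^{-s/8}<\frac14$. So the coefficients of the even $w\geq s/4$ sum to at least $q^s/4$. Combining this with Lemma 5,
$$\mathbb E\Delta(P^{\mathcal S_s})\geq\min\bigg\{\frac{(2q^2)^{-s}}6,\ \frac{q^{s-1}}{104}\Big(\sum_{\mathbf x}P(\mathbf x)^2-\tau\Big)\bigg\}.\tag{6}$$

**Parameters:** Let $A=2\log(2q^2)$. Enlarging $g$ weakens the hypotheses, so we may assume $g\geq12A$ at the cost of a constant factor. Let $s$ be the largest even integer not exceeding $g/A$, and set
$$N=n-\mu+s,\qquad\Gamma=g+s\log q+1.$$
Then $(2q^2)^{-s}\geq e^{-g/2}$, $\Gamma\leq2g$, and $\Gamma+\log4\leq2As$. Choose $c_1$ so small that $s\leq\mu$ and $81s/N\leq e^{-16A}$. This ensures $\tau\leq e^{-\Gamma}/4$.

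Split $\mathcal S_\mu$ at random into a set $\mathcal T_0$ of size $\mu-s$ and a set $\mathcal T_1$ of size $s$. Let $Z=(\mathcal T_0,\mathbf X^{\mathcal T_0})$. Given $Z$, the set $\mathcal T_1$ is a uniformly random $s$-subset of the remaining $N$ coordinates.

**Part 1:** We may assume that the left side of (2) is at most one. Then $H(\mathbf X^{\mathcal T_0}|M,\mathcal T_0)\geq(\mu-s)\log q-1$, and so $H(\mathbf X|M,Z)\leq\Gamma$.

Let $P_{m,z}$ be the conditional PMF of the remaining $N$ symbols, and let $H$ be its entropy. Jensen's inequality and the convexity of the exponential give
$$\sum_{\mathbf x}P_{m,z}(\mathbf x)^2\geq e^{-H}\geq e^{-\Gamma}(1+\Gamma-H).$$
The second term of the minimum in (6) is therefore at least
$$\ell(H)=\frac{e^{-g-1}}{104q}\Big(\frac34+\Gamma-H\Big).$$
The first term is also at least $\ell(H)$, because $\ell(H)\leq(2g+1)e^{-g}/500\leq e^{-g/2}/6$.

The function $\ell$ is affine and decreasing, so averaging over $(M,Z)$ yields $\mathbb E\Delta(P_{M,Z}^{\mathcal T_1})\geq\ell(\Gamma)$. By (1) and the chain rule, the left side of (2) is at least $\ell(\Gamma)/2$, which is a constant multiple of $e^{-g}$.

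**Part 2:** Let $\mathbf X\sim P$. We may assume that the left side of (3) is at most $\frac12$. For each $\mathcal T_0$, at most a quarter of the strings on $\mathcal T_0$ have more than $4q^se^g$ extensions in the support of $P$. The probability that $\mathbf X^{\mathcal T_0}$ is such a string is therefore at most $\frac14+\frac14$.

For every other value $z$, the conditional PMF $P_z$ satisfies $\sum_{\mathbf x}P_z(\mathbf x)^2\geq q^{-s}e^{-g}/4\geq2\tau$. By (6), $\mathbb E\Delta(P_z^{\mathcal T_1})\geq e^{-g}/(832q)$. The triangle inequality and (1) now give
$$2\,\mathbb E\|P^{\mathcal S_\mu}-\mathsf U\|_1\geq\mathbb E\|P_Z^{\mathcal T_1}-\mathsf U\|_1\geq\frac{e^{-g}}{1664q}.\qquad∎$$

*Proof of Lemma 3:* We may assume $I(M;\mathbf X^{\mathcal S_\mu}|\mathcal S_\mu)\leq1$. Define $\mathcal T_0,\mathcal T_1,Z$ as above, now with $|\mathcal T_1|=w$. Let $\mathbf X'$ consist of the $N=n-\mu+w$ symbols outside $\mathcal T_0$. Denote its conditional PMFs by $P_{m,z}$ and $P_z$. By (4),
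$$\tau:=(81w/N)^{w/2}\leq e^{-4\Gamma}\leq e^{-2\Gamma}/(8\Gamma).$$

Put $A=-\log P_{M,Z}(\mathbf X')$ and $B=\log(q^NP_Z(\mathbf X'))$. Then
$$\mathbb E[A+B]=N\log q-I(M;\mathbf X'|Z)\leq\Gamma-2.$$
Since $\mathbb P(B<-t)\leq e^{-t}$, we get $\mathbb E[A+B^+]\leq\Gamma-1$. By Markov's inequality, the event $\{A+B^+\leq\Gamma\}$ has probability at least $1/\Gamma$.

Let $\sigma_{m,z}$ be the unnormalized restriction of $P_{m,z}$ to this event. Its nonzero atoms are at least $e^{-\Gamma}$, so Lemma 4 gives
$$K:=\mathbb E\langle\sigma_{M,Z},\sigma_{M,Z}\rangle_w\geq\frac{e^{-\Gamma}}\Gamma-\tau\geq\frac{e^{-\Gamma}}{2\Gamma}.$$
Since $P_{m,z}-\sigma_{m,z}\geq0$, the same lemma gives $\mathbb E\langle\sigma_{M,Z},P_{M,Z}\rangle_w\geq K-\tau$.

On the other hand, $\mathbb E[\sigma_{M,Z}|Z]\leq e^\Gamma\mathsf U$ pointwise, because $B\leq\Gamma$ on the event. Orthogonality of characters gives $\mathbb E_{\mathsf U}\kappa_w^2\leq\binom Nw^{-1}\leq\tau^2$. Hence $\mathbb E\langle\sigma_{M,Z},P_Z\rangle_w\leq e^\Gamma\tau$, and
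$$\mathbb E\langle\sigma_{M,Z},P_{M,Z}-P_Z\rangle_w\geq K-2e^\Gamma\tau\geq K/2.$$

A Fourier coefficient of $P_{m,z}-P_z$ supported on $\mathcal T_1$ has modulus at most $\|P_{m,z}^{\mathcal T_1}-P_z^{\mathcal T_1}\|_1$. The Cauchy–Schwarz and Pinsker inequalities therefore yield
$$K/4\leq\mathbb E\langle P_{M,Z}-P_Z,P_{M,Z}-P_Z\rangle_w\leq2I(M;\mathbf X^{\mathcal T_1}|Z,\mathcal T_1).$$
The chain rule completes the proof. ∎

## IV. Noiseless Main Channel

Lemma 2 is sharp enough to determine the message length in the Ozarow–Wyner setting up to an additive constant.

### A. Problem Definition

Fix $\alpha\in(0,1)$. Let $\mu=\lfloor\alpha n\rfloor$ and $k=n-\mu$.

**Definition 1 (Partition Code).** A map $F:\mathcal X^n\to\mathcal X^r$ is *balanced* if all its preimages have the same size. Its partition code sends $m$ as a uniformly chosen word of $F^{-1}(m)$. The receiver applies $F$ and makes no error.

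**Definition 2 (Secrecy Metrics).** For a balanced $F$, let
$$\mathrm{Sem}(F)=\max_{P_M,\ |\mathcal S|=\mu}I(M;\mathbf X^{\mathcal S}).$$
For an arbitrary $F$ and $\mathbf X\sim\mathsf U$, let
$$\mathrm{Avg}(F)=\max_{|\mathcal S|=\mu}\tfrac12\big\|P_{F(\mathbf X),\mathbf X^{\mathcal S}}-\mathsf U\big\|_1,\qquad \mathrm{Ext}(F)=\max_{|\mathcal S|=\mu,\ \mathbf z}\tfrac12\big\|P_{F(\mathbf X)|\mathbf X^{\mathcal S}=\mathbf z}-\mathsf U\big\|_1.$$

Here $\mathrm{Avg}(F)$ is the error of $F$ as a static exposure-resilient function. The quantity $\mathrm{Ext}(F)$ is its error as an extractor for oblivious symbol-fixing sources with $k$ free symbols [13]. Clearly $\mathrm{Avg}(F)\leq\mathrm{Ext}(F)$.

### B. Results

**Theorem 1 (Optimal Message Length).** *Let $q$ be a prime power and $\alpha\in(0,1)$. There is $c>0$ such that the following holds for all large $n$ and all $\delta\in[e^{-cn},\frac18]$. For each of the three metrics of Definition 2, the largest $r$ at which the metric can be made at most $\delta$ is*
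$$r=n-\mu-\log_q(1/\delta)\pm O(1).$$
*The implied constant depends only on $q$ and $\alpha$.*

**Remark 2.** For $\mathrm{Sem}$, a random partition is optimal and $q$ need not be a prime power. For the other two metrics, the probabilistic argument loses $2\log_q(1/\delta)$ symbols. Our construction avoids the factor of two by making nearly every output value almost exactly balanced.

### C. Proofs

**1) Theorem 1, Converse:** If $r>k$, all three metrics are at least $\frac12$, so assume $r\leq k$. Put $g=(k-r)\log q+\log2$ and take $c\leq c_1$. If $g>c_1n$, then $g\geq\log(1/\delta)$ and the bound holds. Otherwise Lemma 2 applies.

If $F$ is balanced and $M$ is uniform, then $\mathbf X$ is uniform and $H(\mathbf X|M)\leq\mu\log q+g$. The left side of (2) is then an average leakage, so $\mathrm{Sem}(F)\geq c_2e^{-g}$.

Now suppose $\mathrm{Avg}(F)\leq\delta$, and let $M=F(\mathbf X)$. The values $m$ with $P_M(m)>2q^{-r}$ have total probability at most $2\delta\leq\frac14$. Every other value has at most $q^\mu e^g$ preimages. The triangle inequality and (3) give
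$$4\delta\geq\mathbb E\big\|P_{\mathbf X|M}^{\mathcal S_\mu}-\mathsf U\big\|_1\geq\tfrac34c_2e^{-g}.$$
This also covers $\mathrm{Ext}$.

**2) Theorem 1, Direct Part:** Choose a balanced $F$ uniformly at random. Apply Lemma 1 with $L=q^{n-r}$ and take a union bound over all $(m,\mathcal S)$. For some $F$, all the divergences are at most $2q^{r-k}$. Since $I(M;\mathbf X^{\mathcal S})\leq\max_mD(P_{\mathbf X|M=m}^{\mathcal S}\|\mathsf U)$, this gives $\mathrm{Sem}(F)\leq2q^{r-k}$.

For the other metrics, let $d=\lfloor k/4\rfloor$. It suffices to construct $F$ with $\mathrm{Ext}(F)\leq7q^{r-k}$ whenever $k-d/2\leq r\leq k$. As in [19], we obtain a seed from the source itself. Our seed is chosen so that fixing it imposes linear constraints, and it is kept as part of the output.

**Seed:** Identify $\mathcal X$ with $\mathbb F_q$, and let $\mathbb K=\mathbb F_{q^d}$. For $\mathbb F_q$-linear maps $u,v:\mathbb F_q^n\to\mathbb K$ and a set $\mathcal T$ of $k$ coordinates, define
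$$\mathcal N_{\mathcal T}=\big\{(\lambda_1,\lambda_2)\in\mathbb K^2:\ \mathrm{Tr}(\lambda_1u+\lambda_2v)\text{ vanishes on }\mathbb F_q^{\mathcal T}\big\}.$$
Let $j=\lceil2n/k\rceil+1$, which is bounded. For random $u$ and $v$,
$$\mathbb P(\dim\mathcal N_{\mathcal T}\geq j)\leq q^{2dj-kj}<2^{-n}.$$
Fix $u$ and $v$ such that $|\mathcal N_{\mathcal T}|\leq q^j$ for all $\mathcal T$.

For $b\in\mathbb K$, the map $v-bu$ sends $\mathbb F_q^{\mathcal T}$ onto $\mathbb K$ unless $(-\lambda b,\lambda)\in\mathcal N_{\mathcal T}$ for some $\lambda\neq0$. This excludes at most $q^j$ values of $b$.

**Linear maps:** Draw independent uniform linear maps $A_b:\mathbb F_q^n\to\mathbb F_q^{r-d}$, one for each $b\in\mathbb K$. Call $b$ *bad* for $\mathcal T$ if $(v-bu,A_b)$ has rank less than $r$ on $\mathbb F_q^{\mathcal T}$.

Each $b$ that was not excluded is bad with probability at most $\sum_{i=d}^{r-1}q^{i-k}\leq q^{r-k}$, independently of the others. By the Chernoff bound, more than $6q^{d+r-k}$ of them are bad with probability at most $2^{-6q^{d+r-k}}<2^{-n}$. Fix the maps so that every $\mathcal T$ has at most $6q^{d+r-k}+q^j$ bad values.

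**Extractor:** Set $F(\mathbf x)=(b,A_b\mathbf x)$, where $b=v(\mathbf x)/u(\mathbf x)$, with $b=0$ if $u(\mathbf x)=0$. Condition on $\mathbf X^{\mathcal S}=\mathbf z$, and let $\mathcal T=\mathcal S^c$. If $b$ is not bad, then for every $\mathbf y$ the event
$$\{v(\mathbf X)=b\,u(\mathbf X),\ A_b\mathbf X=\mathbf y\}$$
has probability exactly $q^{-r}$. It implies $F(\mathbf X)=(b,\mathbf y)$ unless $u(\mathbf X)=v(\mathbf X)=0$. The exceptional event has probability at most $q^{j-2d}$. Consequently, for large $n$,
$$\sum_{b,\mathbf y}\Big(q^{-r}-\mathbb P\big(F(\mathbf X)=(b,\mathbf y)\big)\Big)^+\leq q^{-d}\big(6q^{d+r-k}+q^j\big)+q^dq^{j-2d}\leq7q^{r-k}.$$
The left side is the total variation distance from uniform. ∎

## V. Noisy Main Channel

We now allow any discrete memoryless main channel $Q_{Y|X}$ with finite alphabets, and any stochastic encoder.

### A. Problem Definition

A code consists of a message set $\mathcal M$, an encoder $P_{\mathbf X|M}$ and a decoder. A sequence of codes is *reliable at rate $R$* if $|\mathcal M|\geq e^{nR}$ and the maximal error probability tends to zero. As before, $\alpha\in(0,1)$ and $\mu=\lfloor\alpha n\rfloor$.

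**Definition 3 (Leakage).** For a code, let
$$\mathrm{Sem}=\max_{P_M,\ |\mathcal S|=\mu}I(M;\mathbf X^{\mathcal S}),\qquad\mathrm{Eff}=\max_{m,\ |\mathcal S|=\mu}D\big(P_{\mathbf X|M=m}^{\mathcal S}\big\|\mathsf U\big).$$

The first is the SS metric of [3]. The second is the upper bound on it that the proof in [3] controls when the input is uniform. It is a worst-case form of effective secrecy [20].

**Definition 4 (Secrecy Exponents).** $E_{\mathrm{Sem}}(R)$ is the supremum of $\liminf_n-\frac1n\log\mathrm{Sem}$ over all sequences that are reliable at rate $R$. The exponent $E_{\mathrm{Eff}}(R)\leq E_{\mathrm{Sem}}(R)$ is defined in the same way.

By [3, Theorem 2], the SS-capacity at read fraction $\beta$ is
$$C(\beta)=\max_{V-X-Y}\big[I(V;Y)-\beta I(V;X)\big].$$
This function is convex and $(\log q)$-Lipschitz, and $C(1)=0$. We write $C=C(\alpha)$.

### B. Results

**Theorem 2 (Every Main Channel).** *If $C>0$, there are $K<\infty$ and $\epsilon_0\in(0,C)$, depending only on $q$, $\alpha$ and $C$, such that*
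$$E_{\mathrm{Sem}}(R)\leq K(C-R),\qquad C-\epsilon_0\leq R<C.$$
*In particular, reliable codes with zero leakage have rate at most $C-\epsilon_0$.*

Let $I_{\mathsf U}$ be the value of $I(X;Y)$ under a uniform input. The sharp result assumes that this input is optimal, without prefixing, against some stronger eavesdropper:
$$C(\beta)=I_{\mathsf U}-\beta\log q\quad\text{for some }\beta\in(\alpha,1].\tag{7}$$
The Lipschitz property then gives $C=I_{\mathsf U}-\alpha\log q>0$.

**Theorem 3 (Sharp Exponent).** *Assume (7). For all sufficiently small $\epsilon>0$,*
$$E_{\mathrm{Eff}}(C-\epsilon)=\epsilon,\qquad\epsilon\leq E_{\mathrm{Sem}}(C-\epsilon)\leq\epsilon\Big(1+\frac{9\log q}{\log(1/\epsilon)}\Big).$$
*Among codes in which every $\mu$ symbols are uniform under a uniform message, the best exponent of $\mathrm{Sem}$ is at most $\epsilon$.*

**Remark 3.** Condition (7) holds for the noiseless channel and for every erasure channel with $C>0$. More generally, suppose the channel delivers a flagged copy of its input with probability $\beta>\alpha$, and otherwise applies a channel whose capacity $C_0$ is attained by the uniform input. Then both sides of (7) equal $(1-\beta)C_0$.

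The condition fails for a binary symmetric channel with crossover probability in $(0,\frac12)$. There, prefix noise $t$ lowers $I(V;X)$ by order $t\log(1/t)$, while it lowers $I(V;Y)$ only by $O(t)$.

### C. Proofs

For the converses, take a sequence that is reliable at rate $R=C-\epsilon$, with $M$ uniform. Put $L_t=I(M;\mathbf X^{\mathcal S_t}|\mathcal S_t)$. Then $0\leq L_{t+1}-L_t\leq\log q$ and $L_\mu\leq\mathrm{Sem}$.

Following [3], we compare with an erasure eavesdropper. Let $\mathbf Z$ reveal each symbol independently with probability $t/n$. The Csiszár–Körner converse [21] gives $I(M;\mathbf Y)-I(M;\mathbf Z)\leq nC(t/n)$. The number of revealed symbols has standard deviation at most $\sqrt n$, so $I(M;\mathbf Z)\leq L_t+\sqrt n\log q$. With Fano's inequality, we obtain
$$L_t\geq n\big(R-C(t/n)\big)-o(n),\quad\text{uniformly in }t.\tag{8}$$

**1) Theorem 3, Converse:** Let $n'=\lfloor\beta n\rfloor$. By (7) and (8), some set $\mathcal T$ of size $n'$ satisfies
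$$I(M;\mathbf X^{\mathcal T})\geq(n'-\mu)\log q-g,\qquad g=n\epsilon+o(n).$$
It follows that $H(\mathbf X^{\mathcal T}|M)\leq\mu\log q+g$. Since $\mu/n'\to\alpha/\beta\in(0,1)$, Lemma 2 applies to $\mathbf X^{\mathcal T}$ for small $\epsilon$ and gives $\mathrm{Eff}\geq c_2e^{-g}$. If every $\mu$ symbols are uniform, the left side of (2) is an average leakage, and the same bound holds for $\mathrm{Sem}$.

For arbitrary codes, apply Lemma 3 to $\mathbf X^{\mathcal T}$ with an even $w=\omega n+O(1)$, where $\omega=9\epsilon/\log(1/\epsilon)$. Its hypotheses hold for large $n$ provided that $\omega<\alpha$ and
$$\frac\omega2\log\frac{\beta-\alpha}{81\omega}>4(\epsilon+\omega\log q).$$
The ratio of the two sides tends to $9/8$ as $\epsilon\to0$. Hence $E_{\mathrm{Sem}}(R)\leq\epsilon+\omega\log q$ for small $\epsilon$.

**2) Theorem 3, Direct Part:** Fix $\gamma\in(0,\epsilon)$. For each of $2\lceil e^{nR}\rceil$ messages, draw $\lceil q^\mu e^{n\gamma}\rceil$ independent uniform words. The encoder sends a random word from the list of its message.

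The total rate is $R+\alpha\log q+\gamma<I_{\mathsf U}$, so the expected average error probability vanishes. By Lemma 1 and the union bound, $\mathrm{Eff}\leq2e^{-n\gamma}$ with probability tending to one. Fix codebooks with both properties, and discard the half of the messages with the largest error probabilities. This makes the maximal error vanish and does not increase $\mathrm{Eff}$. ∎

**3) Theorem 2:** The input may now be far from uniform, so the Fourier argument is replaced by a test adapted to the code. We find a vector that depends on the message and correlates with the input. The eavesdropper then estimates a high moment of this correlation. Throughout, we may assume $L_\mu\leq1$.

**Setup:** Convexity and $C(1)=0$ give $C(\alpha+s)\leq(1-s)C$. By (8),
$$L_{\mu+t}\geq Ct-\epsilon n-o(n).\tag{9}$$

Let $i_1,\ldots,i_n$ be a uniformly random ordering of the coordinates, independent of $(M,\mathbf X)$, and let $W_t=(i_j,X_{i_j})_{j\leq t}$. Let $\phi(\mathbf x)\in\mathbb R^{n\times q}$ be the unit vector with entries $n^{-1/2}\mathbb 1\{x_i=a\}$, and write $\phi=\phi(\mathbf X)$. Define
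$$v_t=\mathbb E\big\|\mathbb E[\phi|W_t]\big\|^2,\qquad\mathbf c_t=\mathbb E[\phi|M,W_t]-\mathbb E[\phi|W_t].$$
The sequence $v_t$ is nondecreasing and lies in $[0,1]$. The entries of $\sqrt n\,\mathbf c_t$ lie in $[-1,1]$, so $|\mathbf c_t\cdot\phi(\mathbf x)|\leq1$ for all $\mathbf x$. Also, $\mathbb E[\mathbf c_t\cdot\phi]=\mathbb E\|\mathbf c_t\|^2$.

Let $\eta=C(1-\alpha)/4$. By uniform continuity of entropy, there is $\theta\in(0,1)$ such that
$$|H(p)-H(p')|\leq\frac\eta2+\frac\eta{2\theta}\|p-p'\|_2^2$$
for all PMFs $p,p'$ on $\mathcal X$. Since $L_{t+1}-L_t=\frac1{n-t}\sum_iI(M;X_i|W_t)$, it follows that
$$L_{t+1}-L_t\geq\frac C2\ \text{ and }\ n-t\geq\frac{(1-\alpha)n}2\quad\Longrightarrow\quad\mathbb E\|\mathbf c_t\|^2\geq\theta.\tag{10}$$

Set $\lambda=\theta/(4q^2)$, $\zeta=\lambda\theta/2$ and $\ell=\lceil2/\zeta^2\rceil$. Fix an integer
$$B\geq\max\bigg\{2,\ \frac{2(2+\log q)}C,\ \frac{8(1+\log(1/\lambda))}{\zeta^2}\bigg\}.$$
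Choose $\epsilon_0\in(0,C)$ with $B^{2\ell}\epsilon_0<\min\{\alpha,(1-\alpha)/2\}$, and let $0<\epsilon\leq\epsilon_0$.

**Choice of scale:** Put $\nu=2\lceil\epsilon n/2\rceil$ and $t_j=\mu+B^j\nu$. By the pigeonhole principle, some even $j\in[0:2\ell-2]$ satisfies $v_{t_{j+2}}-v_{t_j}\leq\zeta^2/2$. Let $w=B^{j+1}\nu$, which is even and at most $\mu$. For large $n$, (9) gives
$$L_{t_{j+1}}-L_{t_j}\geq Cw-2\nu-B^j\nu\log q\geq Cw/2.$$
By (10), some $t\in[t_j,t_{j+1})$ has $\mathbb E\|\mathbf c_t\|^2\geq\theta$. Fix this $t$, and set $Z=(W_{\mu-w},i_1,\ldots,i_t)$. Given $(M,Z)$, the variable $W_t$ takes at most $q^{2w}$ values.

**Removal of popular directions:** Fix a value $z$ of $Z$, and consider the possible values of $(M,W_t)$. Suppose that for some vector $\mathbf e=\pm\phi(\mathbf x)$, the values not yet removed that satisfy $\mathbf c_t\cdot\mathbf e>\lambda$ have probability at least $\lambda^w$ given $Z=z$. Remove these values, and repeat until no such $\mathbf e$ exists.

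Let $J$ be the step at which $(M,W_t)$ is removed, with $J=0$ if it never is. Let $\mathbf e(Z,J)$ be the vector used at that step, with $\mathbf e(Z,0)=\mathbf 0$. There are at most $\lambda^{-w}$ steps, so $H(J)\leq w(1+\log(1/\lambda))$.

The vector $\mathbf e(Z,J)$ is a function of $(M,W_t)$, and also a function of $(W_t,J)$. Therefore
$$\begin{aligned}\lambda\,\mathbb P(J\neq0)&\leq\mathbb E[\mathbf c_t\cdot\mathbf e(Z,J)]=\mathbb E\Big[\big(\mathbb E[\phi|W_t,J]-\mathbb E[\phi|W_t]\big)\cdot\mathbf e(Z,J)\Big]\\&\leq\Big(\mathbb E\big\|\mathbb E[\phi|W_t,J]\big\|^2-v_t\Big)^{1/2}.\end{aligned}\tag{11}$$

We bound the last term by the conditioning argument of [22], [23]. For $r\geq t$, given $(W_r,M,\mathbf X)$, the index $i_{r+1}$ is uniform over the unread coordinates. The chain rule thus gives
$$\sum_{r=t}^{t_{j+2}-1}\frac1n\sum_iI(J;X_i|W_r)\leq H(J).$$
The outer sum has at least $Bw/2$ terms, so one of them is at most $\zeta^2/4$. For that $r$, the inequalities of Jensen and Pinsker yield
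$$\mathbb E\big\|\mathbb E[\phi|W_t,J]\big\|^2\leq\mathbb E\big\|\mathbb E[\phi|W_r,J]\big\|^2\leq v_r+\zeta^2/2\leq v_t+\zeta^2.$$
By (11), $\mathbb P(J\neq0)\leq\theta/2$. Hence $\mathbf c=\mathbf c_t\mathbb 1\{J=0\}$ satisfies $\mathbb E[\mathbf c\cdot\phi]\geq\theta/2$.

**The test:** Define
$$G(m,z,\mathbf x)=\mathbb E\big[(\mathbf c\cdot\phi(\mathbf x))^w\,\big|\,M=m,Z=z\big].$$
Let $M'$ be drawn from $P_{M|Z}$, independently of $\mathbf X$ given $Z$. When the removal stops, $\mathbb P(|\mathbf c\cdot\phi(\mathbf x)|>\lambda\mid Z=z)\leq2\lambda^w$ for all $z$ and $\mathbf x$. Therefore
$$\mathbb E\,G(M',Z,\mathbf X)\leq3\lambda^w.\tag{12}$$

For the true message, let $p=P(W_t|M,Z)$, so that $\mathbb E[1/p]\leq q^{2w}$. Since $w$ is even, keeping only the actual value of $W_t$ gives $G(M,Z,\mathbf X)\geq p\,(\mathbf c\cdot\phi)^w$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\,G(M,Z,\mathbf X)\geq\frac{\big(\mathbb E|\mathbf c\cdot\phi|^{w/2}\big)^2}{\mathbb E[1/p]}\geq\Big(\frac\theta2\Big)^wq^{-2w}=(2\lambda)^w.\tag{13}$$

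Finally, let $\mathbf k=(k_1,\ldots,k_w)$ be independent uniform coordinates. Then $G(m,z,\mathbf x)$ is the average over $\mathbf k$ of
$$\mathbb E\Big[\prod_{l=1}^w\big(\sqrt n\,\mathbf c_{k_l,x_{k_l}}\big)\,\Big|\,M=m,Z=z\Big].$$
This quantity lies in $[-1,1]$ and depends on $\mathbf x$ only through the symbols at $\mathbf k$. By (12) and (13), the laws of $(M,Z,\mathbf k,\mathbf X^{\mathbf k})$ and $(M',Z,\mathbf k,\mathbf X^{\mathbf k})$ are at $\ell_1$-distance at least $(2\lambda)^w-3\lambda^w\geq\lambda^w$. Pinsker's inequality gives
$$I(M;\mathbf X^{\mathbf k}|Z,\mathbf k)\geq\lambda^{2w}/2.$$

Together, $Z$ and $\mathbf X^{\mathbf k}$ reveal at most $\mu$ symbols, at positions independent of $(M,\mathbf X)$. Hence $\mathrm{Sem}\geq\lambda^{2w}/2$. Since $w\leq B^{2\ell-1}\nu$, the theorem holds with $K=2B^{2\ell-1}\log(1/\lambda)$. ∎

## VI. Summary and Concluding Remarks

A type II eavesdropper never exceeds its budget, yet a fixed input alphabet forces leakage at rates near capacity. For every discrete memoryless main channel with positive SS-capacity, the secrecy exponent is $O(C-R)$. Under condition (7), one unit of exponent costs one unit of rate, to first order for all codes and exactly under the metric $\mathrm{Eff}$. For partition codes and bit-fixing extractors, the cost is determined up to an additive constant.

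Three questions are not settled here. First, we do not know whether $E_{\mathrm{Sem}}(R)=C-R$ on an interval for unrestricted codes satisfying (7). Second, Theorem 2 is only an upper bound, and we do not claim that its linear order is tight when prefixing is needed. Third, the total variation metrics in Theorem 1 average over messages. For the worst-case advantage in distinguishing two messages of a partition code, our results and Pinsker's inequality only place the cost between $\log(1/\delta)$ and $2\log(1/\delta)$, up to additive constants.

## Appendix A: Proof of Lemma 1

If $\tilde P$ is the empirical PMF of $L$ i.i.d. samples from a PMF $Q$ on $J$ letters, then $\mathbb E\exp\big(\frac L2D(\tilde P\|Q)\big)\leq2^{J-1}$ [15, Theorem I.3]. Markov's inequality with $J=q^\mu$ proves the lemma for sampling with replacement.

For sampling without replacement we use Hoeffding's comparison [24]. Draw $L$ words with replacement, and complete the set of distinct words to a set $\mathcal A$ of size $L$ uniformly at random. By symmetry, $\mathcal A$ is a uniformly random $L$-set, and the conditional expectation of the empirical PMF given $\mathcal A$ is uniform on $\mathcal A$. The map $P\mapsto\exp\big(\frac L2D(P^{\mathcal S}\|\mathsf U)\big)$ is convex, so Jensen's inequality transfers the moment bound. ∎

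## Appendix B: Proof of Lemma 4

Add an independent random vector of weight one to a random vector of weight $j$. Given its weight, the sum is uniformly distributed. Hence
$$\kappa_1\kappa_j=a_j\kappa_{j+1}+b_j\kappa_j+d_j\kappa_{j-1},$$
where $a_j=1-\frac jN$, $b_j=\frac{j(q-2)}{N(q-1)}$ and $d_j=\frac j{N(q-1)}$. Put $t=\sqrt{w/N}\leq\frac19$. For $j<w$, we have $\frac12\leq a_j\leq1$ and $0\leq b_j,d_j\leq t^2$. Fix a point of $\mathcal X^N$.

Suppose $|\kappa_1|\leq3t$. Then $|\kappa_j|\leq(9t)^j$ for all $j\leq w$ by induction, because
$$|\kappa_{j+1}|\leq2\big(4t(9t)^j+t^2(9t)^{j-1}\big)\leq(9t)^{j+1}.$$
Thus $\kappa_w\geq-(81w/N)^{w/2}$.

Suppose instead that $|\kappa_1|>3t$. We claim that each ratio $\rho_j=\kappa_j/\kappa_{j-1}$, $1\leq j\leq w$, has the sign of $\kappa_1$ and modulus at least $t$. This holds for $j=1$. The induction step follows from
$$a_j\rho_{j+1}=\kappa_1-b_j-d_j/\rho_j,\qquad|b_j+d_j/\rho_j|\leq2t.$$
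Since $w$ is even, $\kappa_w=\rho_1\cdots\rho_w>0$. ∎
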